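# Semiparametric Gaussian copula fields observed once: Efficient rank-based estimation and a smoothness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Gaussian field is observed once, at the $N$ sites of a regular grid in dimension $d$, after an unknown increasing transformation. We prove that the maximizer of the rank likelihood attains Whittle's information bound for the Gaussian model with unknown scale, and that the rank posterior satisfies a Bernstein–von Mises theorem. We assume a compact parameter set and a smooth, identifiable, positive spectral density with at most a pole at the origin. The one further condition says, in essence, that the variance of the field is at most $N^{2-\varepsilon}$ times its innovation variance. The result covers long memory, and also fixed-domain sampling, where the margin cannot be estimated consistently.

The exponent 2 is sharp. For the isotropic Matérn field with known range on a fixed cube of dimension $d\ge2$, the Gaussian bound for the smoothness $\nu$ is attainable uniformly over the margins if and only if $\nu<d$. For $\nu>d\ge 1$, no estimator converges uniformly faster than $N^{-d/(d+\nu)}(\log N)^{-2}$. The proofs rest on a finite-sample description of the directions that ranks leave undetermined.

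## 1. Introduction

Let $X=(X_t)_{t\in\Lambda}$ be one realization of a stationary random field on $\Lambda=\{1,\dots,n\}^d$, and put $N=n^d$. Suppose that the copula of $X$ is Gaussian and that the common margin $F$ lies in $\mathcal F_{\rm ac}$, the set of absolutely continuous distribution functions. Then
$$X_t=F^{-1}\big(\Phi(Z_t/\operatorname{sd}Z_t)\big),\qquad t\in\Lambda, \tag{1.1}$$
for a centered stationary Gaussian field $Z$. We take its spectral density $f_\theta$ to be specified up to a parameter $\theta\in\Theta\subset\mathbb R^k$, and we leave $F$ free. Such trans-Gaussian or Gaussian copula fields are common in geostatistics [De Oliveira, Kedem and Short (1997), Bárdossy (2006), Bücher and Klein (2026)]. The density $f_\theta$ may depend on $n$, as it does when a field on a fixed domain is sampled on ever finer grids.

The vector $R$ of ranks of $X$ is also the vector of ranks of $Z$. Its law $p_\theta(r)=\mathbb P_\theta(R=r)$ is therefore free of $F$. The function $\theta\mapsto p_\theta(R)$ is the rank likelihood of Hoff (2007). We ask how much of the information in $Z$ it retains.

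For independent copies of a vector of fixed length, the answer is known. Klaassen and Wellner (1997) showed in the bivariate case that normal margins are least favorable. Hoff, Niu and Wellner (2014) obtained the local limit of the rank likelihood for structured correlation matrices. Segers, van den Akker and Werker (2014) computed the efficient score and constructed a rank-based estimator that attains the bound. In that setting, unknown margins cost exactly as much as unknown variances. Rank likelihoods are also efficient in transformation regression with independent responses [Bickel and Ritov (1997), Hoff and Basu (2026)].

Less is known for a single realization. Chen, Wu and Yi (2009) obtained efficiency for mixing copula Markov chains by a sieve method, which is not rank-based. Bachoc et al. (2020) estimated the covariance of the transformed field under short-range dependence. For the fractal index, Chan and Wood (2004) studied increment estimators under smooth transformations, and Sinn and Keller (2011) used ordinal patterns of fixed length. When $Z$ itself is observed, efficiency theory goes back to Whittle (1953). It includes long memory [Dahlhaus (1989)] and, recently, fixed-domain sampling [Simas and Wallin (2026)]. We know of no result on the efficiency of ranks in these last two settings.

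The method used for independent copies replaces $F$ by the empirical distribution function. On a fixed domain this is not available. Adding a constant to a Matérn field gives an equivalent law, so no estimator of $F$ is consistent. The correlation matrix is also nearly singular, which magnifies small errors in reconstructing $Z$.

We prove that the ranks are efficient nonetheless, up to a sharp threshold. Normalize $f_\theta$ to have geometric mean one, so that the innovation variance is one. Under the smoothness and identifiability conditions of Assumption 2.1, and if $\|f_\theta\|_{1+\varepsilon}\le N^{2-\varepsilon}$, Theorem 3.2 gives an expansion of the rank likelihood over the whole compact parameter set. It follows that the maximizer attains the bound of the Gaussian model with unknown scale, and that the rank posterior is asymptotically normal.

For a Matérn field of smoothness $\nu$ on a fixed cube, the growth condition reads $\nu<d$. Theorem 4.2 shows, for the isotropic field, that this restriction is intrinsic. If $\nu=d\ge2$, no estimator attains the Gaussian bound uniformly in $F$. If $\nu>d$, none is even uniformly $\sqrt N$-consistent. We do not determine the optimal rate for $\nu>d$.

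Our starting point is Lemma 2.7 of Segers, van den Akker and Werker (2014). For $Z\sim N(0,\Sigma)$, it says that $Z'AZ$ is orthogonal to all scores for the margins if and only if $\Sigma A$ has zero diagonal. That is a statement about expectations, and for one nonergodic realization we need a pathwise version. We first show that, given the ranks, $Z$ is uncertain essentially only along step functions of itself. For the matrices that occur here, the zero diagonal allows $\Sigma A$ to be approximated by a combination of nontrivial lattice shifts. Each shift generates volume-preserving shears, and these give orthogonality to all step functions at once. The Brunn–Minkowski inequality then controls the likelihood away from the true parameter.

Section 2 develops this geometry, and Section 3 applies it to the rank likelihood. Section 4 establishes the threshold, Section 5 gives examples, and Section 6 concludes. Complete proofs are in Appendices A–C.

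## 2. Geometry of the ranks and efficient score

This section compares the score of the latent Gaussian model with the directions that the ranks do not determine. Sections 2.1 and 2.2 set up the model. Sections 2.3 and 2.4 contain the two main tools.

### 2.1. Assumptions and notation

Let $\mathbb T=[-\pi,\pi]^d$ be the torus. Integrals over $\mathbb T$ and the norms $\|f\|_p$ refer to normalized Lebesgue measure. Put
$$T(a)=\Big(\int e^{i(s-t)\cdot\lambda}a(\lambda)\Big)_{s,t\in\Lambda},\qquad \Sigma_\theta=T(f_\theta),\qquad \psi_\theta=\log f_\theta .$$
Under $\mathbb P_\theta$ we have $Z\sim N(0,\Sigma_\theta)$. The scale of $Z$ does not enter (1.1), so we normalize the even function $f_\theta=f_{n,\theta}$ by $\int\psi_\theta=0$. A dot denotes differentiation in $\theta$.

**Assumption 2.1.** The set $\Theta$ is compact and convex, with nonempty interior. There are $C<\infty$, $\varepsilon\in(0,1)$, numbers $\kappa_n\in[0,1]$ and a function $\alpha:\Theta\to[0,C]$ such that, for large $n$, all $\theta,\vartheta\in\Theta$ and all $\lambda\ne0$:

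(i) $C^{-1}\le(\kappa_n+|\lambda|)^{\alpha(\theta)}f_\theta(\lambda)\le C$;

(ii) $\psi$ is of class $C^3$ on $\Theta\times(\mathbb T\setminus\{0\})$, its $\theta$-derivatives of orders one to three are bounded by $C(1+|\log|\lambda||)$, and $|\nabla_\lambda\dot\psi_\theta|\le C/|\lambda|$;

(iii) $\int(\psi_\theta-\psi_\vartheta)^2\ge C^{-1}|\theta-\vartheta|^2$;

(iv) $\|f_\theta\|_{1+\varepsilon}\le N^{2-\varepsilon}$.

Conditions (i)–(iii) resemble those of Fox and Taqqu (1986) and Dahlhaus (1989). Condition (iv) is the one that matters for ranks. It makes the average spacing between the ordered values of $Z$ smaller than one innovation.

Throughout, $L=\log N$ and $n$ is large. The positive constants $c,C$ may change from line to line and do not depend on $n$ or $\theta$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-b})$ for every $b$, uniformly in the parameters.

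For a rank vector $r$, let $\mathcal C_r$ be the open convex cone of vectors in $\mathbb R^\Lambda$ with ranks $r$. Let $\mathcal V_M(r)$ be the set of vectors $(g(r_t))_{t\in\Lambda}$, where $g$ is a step function with at most $M$ pieces. The Euclidean norm is $|v|$. When a covariance matrix $\Sigma$ has been fixed, we write
$$\langle v,w\rangle=v'\Sigma^{-1}w,\qquad \|v\|^2=\langle v,v\rangle .$$

### 2.2. The latent Gaussian model

Call an even spectral density $f$ *admissible* if $f\ge c$ and $\|f\|_{1+\varepsilon}\le N^C$. Call a real even function $a$, possibly depending on $n$, a *symbol* if it is $C^1$ off the origin and
$$|a(\lambda)|+|\lambda|\,|\nabla a(\lambda)|\le (L+|\log|\lambda||)^C .$$
Sums and products of symbols are symbols. With $\Sigma=T(f)$, define
$$A(a)=\Sigma^{-1}T(af)\Sigma^{-1},\qquad B(a)=\Sigma^{1/2}A(a)\Sigma^{1/2}.$$

**Lemma 2.2.** *Let $f$ be admissible and let $a,a_1$ be symbols.*

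(a) *$\|B(a)\|_{\rm op}\le L^C$. This uses only the bound on $|a|$.*

(b) *$\operatorname{tr}B(a)=N\int a+O(N^{1-c})$ and $\|B(a)B(a_1)-B(aa_1)\|_F^2\le N^{1-c}$.*

(c) *For each sufficiently small $\gamma>0$, there is an even real trigonometric polynomial $a^\circ$ of degree at most $N^\gamma$ in each variable with $\int a^\circ=\int a$, $\sup|a^\circ|\le L^C$ and $\|B(a-a^\circ)\|_F^2\le N^{1-c}$. Here $c$ depends on $\gamma$.*

Let $\ell(\theta;z)$ be the log density of $N(0,\Sigma_\theta)$. Fix an interior point $\theta_0$ and take $f=f_{\theta_0}$. The normalized score $\Delta_n=N^{-1/2}\dot\ell(\theta_0;Z)$ has components
$$\Delta_{n,m}=\frac{Z'A_mZ-\mathbb E\,Z'A_mZ}{2\sqrt N},\qquad A_m=A(\dot\psi_{\theta_0,m}).$$
By Lemma 2.2, its covariance matrix is $I_n+o(1)$, where
$$I_n=I_n(\theta_0)=\tfrac12\int\dot\psi_{\theta_0}\dot\psi_{\theta_0}' . \tag{2.1}$$
Since $\int\dot\psi_\theta=0$, this is Whittle's information with the scale eliminated. Its eigenvalues lie in $[c,C]$ by (ii) and (iii).

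A linear combination of the $\Delta_{n,m}$ is a weighted sum of independent centered $\chi^2_1$ variables, with weights $O(L^C/\sqrt N)$. Lyapunov's theorem thus gives $I_n^{-1/2}\Delta_n\rightsquigarrow N_k(0,\mathrm{Id})$.

### 2.3. Directions that the ranks leave undetermined

The next proposition takes the place of a description of the tangent space. It holds for every Gaussian vector and every rank vector.

**Proposition 2.3.** *Let $\rho,\sigma>0$, $J=\lceil(N\rho^2/\sigma^2)^{1/3}\rceil$ and $M=73J$. Let $Y$ have a normal law with any mean and with covariance $\Sigma$, conditioned on $\mathcal C_r\cap(-\rho,\rho)^N$.*

(a) *If $\Sigma\ge\sigma^2\mathrm{Id}$, then $\mathbb E\|Y-\mathbb EY\|^2\le9J$.*

(b) *If $\Sigma>\sigma^2\mathrm{Id}$, then for every $b\in\mathbb R^N$,*
$$\operatorname{var}(b'Y)\le18\sup_{0\ne v\in\mathcal V_M(r)}\frac{(b'v)^2}{\|v\|^2}+19\sigma^2|b|^2 .$$

Part (a) says that the ranks leave about $J$ degrees of freedom at most. This is not enough for efficiency, because the gradient of the score could point in one of the free directions. Part (b) identifies those directions.

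### 2.4. Pathwise orthogonality of the score

**Proposition 2.4.** *Let $f$ be admissible, let $Z\sim N(0,T(f))$ have ranks $R$, and let $a$ be a symbol with $\int a=0$. Suppose $M\le N^{1-\gamma_0}$ for a fixed $\gamma_0>0$. Then, w.o.p.,*
$$|Z'A(a)v|\le N^{1/2-c}\|v\|\qquad\text{for all }v\in\mathcal V_M(R).$$

The Cauchy–Schwarz inequality gives only $L^CN^{1/2}\|v\|$. The gain comes from $\int a=0$, the stationary counterpart of the zero-diagonal condition of Segers, van den Akker and Werker (2014).

## 3. An efficient rank-based estimator

We now combine the two propositions to analyze the rank likelihood. Efficiency is understood in the following sense.

**Definition 3.1.** Estimators $\tilde\theta_n=\tilde\theta_n(X)$ are *uniformly efficient* at $\theta_0$ if, for every $h\in\mathbb R^k$ and every sequence $F_n\in\mathcal F_{\rm ac}$,
$$\sqrt N\,I_n^{1/2}(\tilde\theta_n-\theta_n)\rightsquigarrow N_k(0,\mathrm{Id})\quad\text{under }(\theta_n,F_n),\qquad\theta_n=\theta_0+h/\sqrt N .$$

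The family $N(0,\Sigma_\theta)$ is the submodel of (1.1) with margins $N(0,\int f_\theta)$. Under Assumption 2.1 it is locally asymptotically normal with central sequence $\Delta_n$; see (B.4). By the convolution and local asymptotic minimax theorems [van der Vaart and Wellner (1996), Section 3.11], the limit in Definition 3.1 is then the best possible.

**Theorem 3.2.** *Let Assumption 2.1 hold and let $\theta_0$ be an interior point of $\Theta$. The following hold under $\theta_0$, for any margins in $\mathcal F_{\rm ac}$.*

(a) *For every $b>0$, uniformly in $\theta\in\Theta$ and with $h=\sqrt N(\theta-\theta_0)$,*
$$\frac{p_\theta(R)}{p_{\theta_0}(R)}=\exp\Big\{h'\Delta_n-\tfrac12h'I_nh+o_P(1)(1+|h|^2)\Big\}+O_P(N^{-b}).$$

(b) *Any maximizer $\hat\theta_n=\hat\theta_n(R)$ of $p_\theta(R)$ over $\Theta$ satisfies*
$$\sqrt N(\hat\theta_n-\theta_0)=I_n^{-1}\Delta_n+o_P(1),$$
*and it is uniformly efficient at $\theta_0$.*

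(c) *Let a prior on $\Theta$ have a bounded density that is continuous and positive at $\theta_0$. Then the total variation distance between the posterior law of $\sqrt N(\theta-\hat\theta_n)$ given $R$ and $N_k(0,I_n^{-1})$ tends to zero in probability.*

No pilot estimator is assumed. Its role is played by the following separation property.

**Proposition 3.3.** *Under Assumption 2.1, for all fixed $K,b>0$,*
$$\sup_{|\theta-\vartheta|\ge L^{-K}}\ \sum_r\min\{p_\theta(r),p_\vartheta(r)\}=O(N^{-b}).$$

*Outline of the proof of Theorem 3.2.* The Hessian of the rank log likelihood is the conditional mean of the latent Hessian plus the conditional covariance of the latent score. By Proposition 2.3(a), the first term is $-NI_n+o_P(N)$. By Propositions 2.3(b) and 2.4, the second is $o_P(N)$. After a truncation, both estimates hold uniformly for $|\theta-\theta_0|\le L^{-K}$. Proposition 3.3 deals with the rest of $\Theta$. The details are in Appendix B.

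## 4. The smoothness threshold

This section shows that the exponent 2 in Assumption 2.1(iv) cannot be raised.

### 4.1. Matérn fields on a fixed domain

Let $W$ be the centered Gaussian field on $\mathbb R^d$ with spectral density $(\kappa^2+\omega'\Omega\omega)^{-\beta}$, where $\beta=\nu+d/2$ and $\nu>0$. The inverse range $\kappa>0$ is fixed and known. The anisotropy matrix is $\Omega=e^H$, with $H$ symmetric and of trace zero. We take $\theta=(\nu,H)$, or $\theta=\nu$ in the isotropic model $H=0$.

The variables $W(t/n)$ have a spectral density proportional to
$$\tilde f_\theta(\lambda)=\sum_{j\in\mathbb Z^d}q_j^{-\beta},\qquad q_j=\kappa^2/n^2+(\lambda+2\pi j)'\Omega(\lambda+2\pi j). \tag{4.1}$$
After normalization, $Z_t=c_{n,\theta}\,n^\nu W(t/n)$ with $c_{n,\theta}\asymp1$.

**Lemma 4.1.** *On a compact convex parameter set with nonempty interior, the Matérn densities are admissible and satisfy Assumption 2.1(i)–(iii). The matrices $I_n(\theta)$ converge uniformly to a continuous limit $I(\theta)$. Condition (iv) holds if $\nu<d$ throughout the parameter set.*

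### 4.2. Beyond the threshold

**Theorem 4.2.** *Consider the isotropic Matérn model with known $\kappa$, observed through (1.1).*

(a) *If $d\ge2$, no sequence of estimators is uniformly efficient at $\nu_0=d$.*

(b) *Let $d\ge1$ and $\nu_0>d$, and let $|\nu_n-\nu_0|\le N^{-d/(d+\nu_0)}L^{-2}$. For every sequence of tests of $\nu_0$ against $\nu_n$ based on $X$, there are margins $F_n\in\mathcal F_{\rm ac}$ under which the sum of the two error probabilities tends to one.*

By (b), no estimator has error $o_P(N^{-d/(d+\nu_0)}L^{-2})$ uniformly in $F$ and in $\nu$ near $\nu_0$. Since $d/(d+\nu_0)<1/2$, part (b) also applies to $\nu_n=\nu_0+h/\sqrt N$. Together with Theorem 3.2, this gives the following characterization.

**Corollary 4.3.** *In the isotropic Matérn model with known $\kappa$ and $d\ge2$, uniformly efficient estimators at $\nu_0$ exist if and only if $\nu_0<d$. In that case one may take the maximizer of the rank likelihood over any compact subinterval of $(0,d)$ with $\nu_0$ in its interior.*

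Theorem 4.2 is first proved for the ranks. The next lemma extends it to all procedures. Its proof adapts the Ramsey argument that Moran, Snir and Manber (1985) used to reduce decision trees to order-invariant ones.

**Lemma 4.4.** *Fix $N$, two absolutely continuous copulas on $(0,1)^N$, a statistic $S$ on $\mathbb R^N$ with finitely many values, and $\eta>0$. There are a common margin $F\in\mathcal F_{\rm ac}$ and a randomized rank statistic whose law, under each of the two copulas, is within $\eta$ in total variation of the law of $S(X)$.*

The proofs are in Appendix C.

## 5. Examples

**Example 5.1 (Short memory).** Suppose that $f_\theta$ does not depend on $n$ and is positive and $C^3$ on $\Theta\times\mathbb T$. Then (i), (ii) and (iv) hold with $\alpha=0$. Condition (iii) holds if $\theta\mapsto\psi_\theta$ is one-to-one and (2.1) is nonsingular on $\Theta$. This covers identifiable, causal and invertible ARMA models, and identifiable stationary lattice autoregressions. For a latent AR(1) process, the limit variance of $\hat\theta_n$ is $1-\theta_0^2$.

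**Example 5.2 (Long memory).** For fractionally integrated noise, $d=1$ and $f_\theta(\lambda)=|2\sin(\lambda/2)|^{-2\theta}$. On a compact interval $\Theta\subset[0,1/2)$, Assumption 2.1 holds with $\kappa_n=0$ and $\alpha=2\theta$. At interior points,
$$\sqrt N(\hat\theta_n-\theta_0)\rightsquigarrow N(0,6/\pi^2).$$
This is the limit law of Gaussian maximum likelihood applied to the latent series. It holds for every $F\in\mathcal F_{\rm ac}$, with no moment condition.

**Example 5.3 (Matérn fields in the plane and in space).** In the plane, the ranks are efficient at $\nu=1/2$, $1$ and $3/2$. At $\nu=5/2$, no uniform rate better than $N^{-4/9}L^{-2}$ is possible. In dimension three, the ranks are efficient at $\nu=5/2$ as well.

For $\nu<d\le3$, the limit law of $\hat\theta_n$ at $\theta_0$ is unchanged if the estimator is computed with a wrong value of $\kappa$. Indeed, the laws of $W$ on the cube for two values of $\kappa$ are equivalent [Zhang (2004)], so the expansion in Theorem 3.2(b) persists. Projecting out finitely many linear functionals of $W$ changes $\Delta_n$ by $O_P(L^C/\sqrt N)$. Hence $\Delta_n$ is asymptotically independent of the Radon–Nikodym derivative, and it has the same limit under both laws.

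## 6. Conclusion and extensions

Under Assumption 2.1, an unknown margin costs no more than an unknown scale, even for a single nonergodic realization, and the rank likelihood attains the bound. For isotropic Matérn fields on a fixed domain of dimension $d\ge2$, this conclusion holds exactly when $\nu<d$.

### 6.1. Smooth fields

We have not shown that the rate $N^{-d/(d+\nu)}$ is attainable for $\nu>d$, and the case $d=\nu=1$ remains open. The lower bounds apply to rank-based estimators at every margin. For other estimators they use margins that change with $n$, so they do not exclude faster rates at a fixed smooth margin.

### 6.2. Other designs and computation

Proposition 2.3 does not use stationarity. The grid enters through Lemma 2.2 and Proposition 2.4, and irregular sites would need a substitute for the lattice shifts. The rank posterior can be explored by data augmentation as in Hoff (2007), but we make no claim about mixing times.

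## Appendix A: Proofs for Section 2

We use three standard facts.

* If $\xi$ is standard normal and $\|D\|_{\rm op}\le L^C$, then $|D\xi|=\|D\|_F+O(L^{C+2})$ w.o.p. This is Gaussian concentration.
* If $Y$ has density $e^{-V}$ with $\nabla^2V>0$, then $\operatorname{var}g(Y)\le\mathbb E[\nabla g'(\nabla^2V)^{-1}\nabla g]$ [Brascamp and Lieb (1976), Theorem 4.1]. By approximation, a normal vector with covariance $\Sigma$, conditioned on a convex set, satisfies
$$\operatorname{var}g(Y)\le\mathbb E[\nabla g'\,\Sigma\,\nabla g],\qquad\operatorname{cov}Y\le\Sigma. \tag{A.1}$$
* Marginals of log-concave densities are log-concave. A log-concave variable $w$ has a log-concave survival function, and $\mathbb Ew^2\le2(\mathbb Ew)^2$ if $w\ge0$ [Barlow, Marshall and Proschan (1963)].

### A.1. Proof of Lemma 2.2

Let $P$ be the orthogonal projection of $L^2(f)$ onto the span of the functions $e^{-it\cdot\lambda}$, $t\in\Lambda$. Let $\mathsf M_a$ be multiplication by $a$. Then $B(a)$ is the matrix of $P\mathsf M_aP$ in an orthonormal basis. Let $\mu$ be the probability measure with density
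$$N^{-1}f(\lambda)\sum_{s,t}(\Sigma^{-1})_{st}e^{i(s-t)\cdot\lambda}\le Cf(\lambda).$$
This is the Christoffel–Darboux measure; see Simon (2009) for related finite-rank arguments. We have
$$\operatorname{tr}B(a)=N\int a\,d\mu,\qquad\|B(a)\|_F^2\le\|\mathsf M_aP\|_F^2=N\int|a|^2d\mu. \tag{A.2}$$

*Part A: operator norm.* By Hölder's inequality, there is $C_1$ such that $\int_{|\lambda|\le N^{-C_1}}a^2d\mu\le N^{-2}$. Off this ball, $|a|\le L^C$. Split $a$ accordingly and apply (A.2) to the inner piece. This gives $\|\mathsf M_aP\|_{\rm op}\le L^C$, and hence (a).

*Part B: Fourier coefficients of $\mu$.* For $u\in\mathbb Z^d\setminus\{0\}$, put $e_u=e^{iu\cdot\lambda}$ and $S_u=T(e_uf)\Sigma^{-1}$. We have $T(e_uf)_{st}=\operatorname{cov}(Z_{s+u},Z_t)$ and $\|B(e_u)\|_{\rm op}\le1$. Therefore
$$(S_uv)_s=v_{s+u}\ \text{ if }s+u\in\Lambda,\qquad\|S_uv\|\le\|v\|. \tag{A.3}$$
Thus $S_u$ differs from a nilpotent shift matrix $V_u$ in at most $m_u=d|u|N/n$ rows.

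For complex $|z|<1$, we have $\det(\mathrm{Id}-zV_u)=1$ and $\|(\mathrm{Id}-zV_u)^{-1}\|_{\rm op}\le N$. The condition number of $\Sigma$ is at most $N^C$, so $\|S_u\|_{\rm op}\le N^C$. It follows that
$$|\det(\mathrm{Id}-zS_u)|=\big|\det\{\mathrm{Id}-z(\mathrm{Id}-zV_u)^{-1}(S_u-V_u)\}\big|\le N^{Cm_u}.$$
By (A.3), the eigenvalues of $S_u$ have modulus at most one. So $\log\det(\mathrm{Id}-zS_u)$ is analytic in the unit disc, vanishes at zero, and has real part at most $Cm_uL$. By the Borel–Carathéodory inequality, its derivative at zero, $-\operatorname{tr}S_u$, has modulus at most $2Cm_uL$. Hence
$$\Big|\int e_u\,d\mu\Big|\le C|u|L/n. \tag{A.4}$$

*Part C: approximation.* Let $q=\lfloor N^\gamma\rfloor$, with $\gamma$ so small that $q^{d+1}\le\sqrt n$. Suppose that $g$ is bounded by $L^C$ and has Lipschitz constant at most $L^C\sqrt q$. Then $g$ is uniformly within $N^{-c}$ of its Fejér mean of degree $q$, and (A.4) gives $|\int g\,d\mu-\int g|\le N^{-c}$. Taking for $g$ a bump function shows that $\mu(|\lambda|\le2/\sqrt q)\le N^{-c}$. With Part A,
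$$\int_{|\lambda|\le2/\sqrt q}a^2d\mu\le N^{-c}.$$

Let $\chi$ be a radial cutoff that vanishes for $|\lambda|\le1/\sqrt q$, equals one for $|\lambda|\ge2/\sqrt q$, and is linear in between. Let $a^\circ$ be the Fejér mean of $a\chi$ plus the constant $\int a(1-\chi)=O(N^{-c})$. Then $\int a^\circ=\int a$ and $\int(a-a^\circ)^2d\mu\le N^{-c}$. By (A.2) and (A.4), this proves (c) and the first half of (b).

*Part D: products.* The matrix $B(aa_1)-B(a)B(a_1)$ represents $P\mathsf M_a(\mathrm{Id}-P)\mathsf M_{a_1}P$. By Part A, its Frobenius norm is at most
$$L^C\big\{\|\mathsf M_{a_1-a_1^\circ}P\|_F+\|(\mathrm{Id}-P)\mathsf M_{a_1^\circ}P\|_F\big\}.$$
The first term was bounded in Part C. The operator in the second has rank at most $CqN/n$ and norm at most $L^C$. ∎

### A.2. Proof of Proposition 2.3

Relabel the sites so that the conditioning set is $\{-\rho<y_1<\dots<y_N<\rho\}$.

*Part A: proof of (a).* We use a blocking argument familiar from isotonic regression. Divide $(-\rho,\rho)$ into $J$ equal intervals, and group the indices $i$ according to the interval that contains $\mathbb EY_i$. The groups consist of consecutive indices. The range of $Y$ over a group is a nonnegative log-concave variable with mean at most $2\rho/J$. If $\bar Y$ is obtained by averaging within groups, then
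$$\mathbb E\|Y-\bar Y\|^2\le\sigma^{-2}\mathbb E|Y-\bar Y|^2\le8N\rho^2/(\sigma^2J^2)\le8J.$$
The vectors that are constant on groups form a space of dimension at most $J$. Project $Y-\mathbb EY$ onto it, orthogonally for $\langle\cdot,\cdot\rangle$. By (A.1), the projection has expected squared norm at most $J$. By the last display, the residual has expected squared norm at most $8J$.

*Part B: independent coordinates.* Let $x$ have the law $N(w,\sigma^2\mathrm{Id})$ conditioned on the same set, and put $Q=Q(w)=\sigma^{-2}\operatorname{cov}x$. Then $0\le Q\le\mathrm{Id}$ by (A.1), and $\operatorname{tr}Q\le9J$ by (a). We claim that for every $v$ there is $v^\circ\in\mathcal V_M(r)$ with
$$|v-v^\circ|^2\le4\,v'(\mathrm{Id}-Q)v. \tag{A.5}$$

The sequence $x_1,\dots,x_N$ is a Markov chain. Given $x_i=t$, the variable $x_{i+1}$ has a fixed log-concave density truncated to $(t,\rho)$. Hence $x_{i+1}$ is stochastically increasing in $t$, while $x_{i+1}-t$ is stochastically decreasing. By symmetry, given $x_{i+1}=t$, both $x_i$ and $t-x_i$ are stochastically increasing in $t$.

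It follows that $\mathbb E[x_i\mid x_j]$ is nondecreasing in $x_j$. It also follows that $\mathbb E[x_{i+1}-x_i\mid x_j]$ is nonincreasing in $x_j$ for $j\le i$ and nondecreasing for $j>i$. So $Q$ has nonnegative entries, and each column increases up to its diagonal entry and decreases after it.

Next apply the divergence theorem in the direction $(1,\dots,1)$ to $g=x_i-\mathbb Ex_i$ times the density of $x$. Only the faces $x_N=\rho$ and $x_1=-\rho$ contribute. With $\pi_j$ the density of $x_j$, we obtain
$$Q_{i0}:=1-\sum_{j=1}^NQ_{ij}=\pi_N(\rho)\,\mathbb E[g\mid x_N=\rho]-\pi_1(-\rho)\,\mathbb E[g\mid x_1=-\rho]\ge0 .$$
Each extended row $Q_{i\cdot}=(Q_{ij})_{j=0}^N$ is therefore a probability vector.

Column $j\ge1$ has total variation at most $2Q_{jj}$. The variation of column $0$ is at most the sum of the others. Thus
$$\sum_{i<N}|Q_{i+1,\cdot}-Q_{i\cdot}|_1\le4\operatorname{tr}Q\le36J.$$
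Cut $\{1,\dots,N\}$ greedily into at most $72J+1\le M$ intervals $G$, within each of which the rows vary by at most $1/2$ in total. The weights $m_{Gj}=\min_{i\in G}Q_{ij}$ then sum to at least $1/2$. Set $v_0=0$, and let $v^\circ$ be equal on $G$ to the mean of $v_0,\dots,v_N$ with these weights. By the symmetry of $Q$ and Jensen's inequality,
$$v'(\mathrm{Id}-Q)v\ge\frac12\sum_{i=1}^N\sum_{j=0}^NQ_{ij}(v_i-v_j)^2\ge\frac12\sum_G\sum_{i\in G}\sum_{j=0}^Nm_{Gj}(v_i-v_j)^2\ge\frac14|v-v^\circ|^2 .$$
This proves (A.5).

*Part C: proof of (b).* Before conditioning, write the Gaussian vector as $w+\sigma\xi$, where $w$ has covariance $\Sigma-\sigma^2\mathrm{Id}$ and $\xi$ is an independent standard normal vector. Bauerschmidt and Bodineau (2019) use a similar splitting for spin systems. After conditioning, the law of $Y$ given $w$ is that of Part B.

Differentiation under the integral shows that $\nabla_w\mathbb E[b'Y\mid w]=Qb$. It also shows that minus the log density of $w$ has Hessian
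$$\Gamma=(\Sigma-\sigma^2\mathrm{Id})^{-1}+\sigma^{-2}(\mathrm{Id}-Q).$$
The law of total variance and the Brascamp–Lieb inequality give
$$\operatorname{var}(b'Y)\le\sigma^2|b|^2+\mathbb E\sup_{v'\Gamma v\le1}(b'Qv)^2 .$$

If $v'\Gamma v\le1$, then $\|v\|\le1$ and $|v-Qv|^2\le v'(\mathrm{Id}-Q)v\le\sigma^2$. By (A.5), $|v-v^\circ|\le2\sigma$. Hence $\|v^\circ\|\le3$ and $|Qv-v^\circ|\le3\sigma$. So $(b'Qv)^2\le2(b'v^\circ)^2+18\sigma^2|b|^2$, and (b) follows. ∎

### A.3. Proof of Proposition 2.4

Take $a^\circ$ from Lemma 2.2(c), of degree $q\le N^\gamma$. By concentration, $|B(a-a^\circ)\Sigma^{-1/2}Z|\le N^{1/2-c}$ w.o.p., so it suffices to treat $a^\circ$. Since $\int a^\circ=0$,
$$Z'A(a^\circ)v=\sum_{0<|u|_\infty\le q}a_u\langle Z,S_uv\rangle,\qquad|a_u|\le L^C. \tag{A.6}$$

W.o.p., all $Z_t$ lie in $[-e^{L^2},e^{L^2}]$ and are more than $e^{-L^2}$ apart. On this event every $v\in\mathcal V_M(R)$ has the form $v_t=g(Z_t)$, where $g$ is a step function with fewer than $M$ jumps, all on the grid of mesh $e^{-L^2}$ in that interval. There are at most $e^{3ML^2}$ possible sets of jumps.

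Fix such a set, and fix $u$. By (A.3), $S_uv=D(Z)\zeta$ for some vector $\zeta$. Here $D(z)$ is a matrix with $M_1\le M+CqN/n$ columns, which are indicators of disjoint sets:

* for each piece of $g$, the set of $s$ such that $s+u\in\Lambda$ and $z_{s+u}$ lies in that piece;
* each singleton $\{s\}$ with $s+u\notin\Lambda$.

Choose $\zeta$ to vanish on empty columns. Then $|\zeta|^2\le|D\zeta|^2\le\tau\|D\zeta\|^2$, where $\tau=\|\Sigma\|_{\rm op}\le N^C$.

Order the sites by decreasing $s\cdot u$. Row $s$ of $D(z)$ depends only on an earlier coordinate of $z$. For each fixed $\zeta$, the map $z\mapsto z-D(z)\zeta$ is therefore a bijection that preserves Lebesgue measure. Consequently
$$\mathbb E\exp(\zeta'y-\tfrac12\zeta'V\zeta)=1,\qquad y=D(Z)'\Sigma^{-1}Z,\quad V=D(Z)'\Sigma^{-1}D(Z).$$

We now use the method of mixtures [de la Peña, Klass and Lai (2004), Abbasi-Yadkori, Pál and Szepesvári (2011)]. Integrating over $\zeta\sim N(0,\tau\,\mathrm{Id})$ gives
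$$\mathbb E\Big[\det(\mathrm{Id}+\tau V)^{-1/2}\exp\big\{\tfrac12y'(V+\tau^{-1}\mathrm{Id})^{-1}y\big\}\Big]=1 .$$
The determinant is at most $N^{CM_1}$. By Markov's inequality, $y'(V+\tau^{-1}\mathrm{Id})^{-1}y\le C(M+qN/n)L^2$ outside an event of probability $e^{-4ML^2}$.

Take a union bound over the sets of jumps and over $u$. By the Cauchy–Schwarz inequality and (A.3), w.o.p. and for all $u$ and $v$,
$$\langle Z,S_uv\rangle^2=(\zeta'y)^2\le C(M+qN/n)L^2\,(\zeta'V\zeta+|\zeta|^2/\tau)\le C(M+qN/n)L^2\|v\|^2 .$$
So (A.6) is at most $L^Cq^d(M+qN/n)^{1/2}\|v\|$ in absolute value. For small $\gamma$, this is at most $N^{1/2-c}\|v\|$. ∎

## Appendix B: Proofs for Section 3

In this appendix we take
$$\rho=N^{1-\varepsilon/3},\qquad\sigma=N^{-\varepsilon/6},\qquad J=\lceil N^{1-\varepsilon/9}\rceil,\qquad M=73J,$$
in agreement with Proposition 2.3. By (iv), $|Z|_\infty<\rho$ w.o.p. under every $\mathbb P_\theta$.

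By (ii), (iv) and Hölder's inequality, $\Sigma_\theta$ may be differentiated three times under the integral. Lemma 2.2(a) gives
$$\|\Sigma_\theta^{-1/2}(\partial^j\Sigma_\theta)\Sigma_\theta^{-1/2}\|_{\rm op}\le L^C,\qquad j=1,2,3. \tag{B.1}$$
Integrating along the segment from $\theta$ to $\vartheta$, we obtain
$$e^{-x}\Sigma_\theta\le\Sigma_\vartheta\le e^x\Sigma_\theta\ \text{ with }x=L^C|\theta-\vartheta|,\qquad\Big|\log\frac{\det\Sigma_\vartheta}{\det\Sigma_\theta}\Big|\le N^{1-c}. \tag{B.2}$$
The last bound uses Lemma 2.2(b) and $\int\dot\psi=0$.

### B.1. Proof of Proposition 3.3

Put $\delta=L^{-K}$. By symmetry, assume $\alpha(\vartheta)\le\alpha(\theta)$. Then $g=f_\vartheta/f_\theta\le C$ by (i), and $g$ is a symbol by (ii). The norm $\|\cdot\|$ and the matrices $A(\cdot)$, $B(\cdot)$ refer to $f=f_\theta$.

*Part A: a separating symbol.* Let $y=-\log g$. Then $\int y=0$, $\int y^2\ge c\delta^2$ and $|y|\le C(1+|\log|\lambda||)$. Choose $s\in(0,1)$ so small that $\int e^{2sy}\le C$. Put $\eta=\delta^{3/s}$ and $y_\eta=-\log(g+\eta)$. Since
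$$0\le y-y_\eta=\log(1+\eta e^y)\le C\eta^se^{sy},$$
we have $\|y-y_\eta\|_2\le C\delta^3$.

Now $y_\eta\ge-C$, and $e^x\ge1+x+cx^2$ for $x\ge-C$. Hence $m:=\int(g+\eta)^{-1}\ge1+c\delta^2$. The function $\varphi=1/\{m(g+\eta)\}$ is a symbol, and
$$\int\varphi=1,\qquad\int\varphi^2g\le1/m\le1-c\delta^2 .$$

*Part B: typical vectors with equal ranks.* Let $\zeta=N^{-c_0}$ with $c_0$ small. Let $G$ be the set of $z$ without ties such that $|\|z\|^2-N|\le\zeta N$ and
$$|z'A(\varphi-1)v|\le\zeta\sqrt N\|v\|\quad\text{for all }v\in\mathcal V_M(r),$$
where $r$ is the rank vector of $z$. By Proposition 2.4, $Z\in G$ w.o.p. under $\mathbb P_\theta$.

Let $G_1$ be the set of $w$ such that
$$|w|_\infty<\rho,\qquad|w'\Sigma_\vartheta^{-1}w-N|\le\zeta N,\qquad|B(\varphi)\Sigma_\theta^{-1/2}w|^2\le N(1-c\delta^2).$$
Under $\mathbb P_\vartheta$, the last quadratic form has mean $\operatorname{tr}\{B(\varphi)B(g)B(\varphi)\}=N\int\varphi^2g+O(N^{1-c})$, by Lemma 2.2. So $Z\in G_1$ w.o.p. under $\mathbb P_\vartheta$. Since $g\le C$, we have $\|w\|^2\le C_1N$ on $G_1$.

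Let $z\in G\cap\mathcal C_r$ and $w\in G_1\cap\mathcal C_r$. Rounding the coordinates of $w$ to $M$ equally spaced levels gives $v\in\mathcal V_M(r)$ with $\|w-v\|\le C\sqrt N\rho/M\le N^{1/2-c}$. Hence $|z'A(\varphi-1)w|\le N^{1-c}$. As $A(1)=\Sigma_\theta^{-1}$,
$$\langle z,w\rangle\le\|z\|\,|B(\varphi)\Sigma_\theta^{-1/2}w|+N^{1-c}\le N(1-c_1\delta^2).$$
With $t=c_1\delta^2/C_1$, expanding the square gives
$$\|z+tw\|\le(1+t)(1-c\delta^4)\sqrt N. \tag{B.3}$$

*Part C: volumes.* Let $V$ be the volume of the ellipsoid $\{\|z\|\le\sqrt N\}$. Its Gaussian measure is at most one, so $V\le(2\pi e)^{N/2}(\det\Sigma_\theta)^{1/2}$. Put
$$a_r=\min\{\mathbb P_\theta(Z\in G\cap\mathcal C_r),\ \mathbb P_\vartheta(Z\in G_1\cap\mathcal C_r)\}.$$
Bound the two Gaussian densities from above on $G$ and on $G_1$, and use (B.2). This shows that $G\cap\mathcal C_r$ and $G_1\cap\mathcal C_r$ both have volume at least $a_rVe^{-\zeta N}$.

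Since $\mathcal C_r$ is a cone, $\mathcal C_r\cap\{\|z\|\le x\sqrt N\}$ has volume $x^Np_\theta(r)V$. Since it is convex, it contains $(G\cap\mathcal C_r)+t(G_1\cap\mathcal C_r)$. If $a_r>0$, the Brunn–Minkowski inequality and (B.3) give
$$(1+t)\,(a_rVe^{-\zeta N})^{1/N}\le(1+t)(1-c\delta^4)\,(p_\theta(r)V)^{1/N}.$$
Thus $a_r\le p_\theta(r)e^{-cN\delta^4}$ for every $r$. Therefore
$$\sum_r\min\{p_\theta(r),p_\vartheta(r)\}\le e^{-cN\delta^4}+\mathbb P_\theta(Z\notin G)+\mathbb P_\vartheta(Z\notin G_1).\qquad∎$$

### B.2. Proof of Theorem 3.2

The norm now refers to $\Sigma=\Sigma_{\theta_0}$. Put $\delta=L^{-K}$ and $U=\{\theta:|\theta-\theta_0|\le\delta\}$. The exponents $C$ in Parts A–C do not depend on $K$. We fix $K$ so large that $\delta L^C\to0$ for each of them.

*Part A: the latent likelihood.* By (B.1) and (B.2), on $U$ we have $\Sigma/2\le\Sigma_\theta\le2\Sigma$ and
$$\|\Sigma^{1/2}(\partial^j\Sigma_\theta^{-1})\Sigma^{1/2}\|_{\rm op}\le L^C,\qquad j\le3.$$
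The entries of $\ddot\ell(\theta_0;Z)$ have variance at most $NL^C$, and its mean is $-NI_n+o(N)$. The third derivatives of $\ell$ are bounded on $U$ by $L^C(N+\|Z\|^2)$. Hence
$$\sup_{\theta\in U}|\ddot\ell(\theta;Z)+NI_n|=o_P(N). \tag{B.4}$$
In particular, the latent model is locally asymptotically normal.

*Part B: the conditional law.* Let $p^\circ_\theta(r)=\mathbb P_\theta(R=r,|Z|_\infty<\rho)$. Write $\mathsf E_\theta$ and $\mathsf{var}_\theta$ for the mean and variance over a vector $Y$ with law $N(0,\Sigma_\theta)$ conditioned on $\mathcal C_R\cap(-\rho,\rho)^N$, with $Z$ held fixed. Let $\bar y_\theta=\mathsf E_\theta Y$. By Proposition 2.3(a), $\mathsf E_\theta\|Y-\bar y_\theta\|^2\le18J$ on $U$.

Given $R$ and $|Z|_\infty<\rho$, the vector $Z$ has the law of $Y$ at $\theta_0$. So $\|Z-\bar y_{\theta_0}\|^2=O_P(J)$.

The derivative $\partial_m\bar y_\theta$ is the covariance of $Y$ with $\dot\ell_m(\theta;Y)$. Two applications of (A.1) give
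$$\|\partial_m\bar y_\theta\|\le\{2\,\mathsf{var}_\theta\,\dot\ell_m(\theta;Y)\}^{1/2}\le L^C(\|\bar y_\theta\|+\sqrt J).$$
Apply Gronwall's inequality along segments from $\theta_0$. With probability tending to one, $\|Z\|^2\le2N$ and
$$\sup_{\theta\in U}\mathsf E_\theta\|Y-Z\|^2\le\delta^2L^CN. \tag{B.5}$$

*Part C: the Hessian.* Let $A_m(\theta)=-\partial_m\Sigma_\theta^{-1}$, so that $A_m(\theta_0)=A_m$. Up to terms that do not involve $Y$,
$$\dot\ell_m(\theta;Y)=Z'A_mY+Z'\{A_m(\theta)-A_m\}Y+\tfrac12(Y-Z)'A_m(\theta)(Y-Z).$$
By (A.1) and (B.5), the last two terms have variance at most $\delta^2L^CN$.

For the first term, apply Proposition 2.3(b) with $b=A_mZ$. Proposition 2.4, with $a=\dot\psi_{\theta_0,m}$, bounds the supremum there by $N^{1-c}$. Moreover, $\sigma^2|b|^2\le\sigma^2L^CN\le N^{1-c}$. Thus
$$\sup_{\theta\in U}\mathsf{var}_\theta\,\dot\ell_m(\theta;Y)=o_P(N). \tag{B.6}$$

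The Hessian of $\log p_\theta^\circ(R)$ is $\mathsf E_\theta\ddot\ell(\theta;Y)+\mathsf{var}_\theta\,\dot\ell(\theta;Y)$. By (B.5), the first term is within $\delta L^CN$ of $\ddot\ell(\theta;Z)$. By (B.4) and (B.6), the Hessian is $-NI_n+o_P(N)$ uniformly on $U$.

The gradient at $\theta_0$ is $\mathsf E_{\theta_0}\dot\ell(\theta_0;Y)$. By (B.6) and Chebyshev's inequality given $R$ and $|Z|_\infty<\rho$, it equals $\sqrt N\Delta_n+o_P(\sqrt N)$. Therefore, uniformly on $U$,
$$\log\frac{p^\circ_\theta(R)}{p^\circ_{\theta_0}(R)}=h'\Delta_n-\tfrac12h'I_nh+o_P(1)(1+|h|^2). \tag{B.7}$$

*Part D: proof of (a).* Let $\Theta_n\ni\theta_0$ be an $N^{-2}$-net of $\Theta$ with $O(N^{2k})$ points. For every $\theta$,
$$\mathbb E_{\theta_0}\frac{p_\theta(R)-p^\circ_\theta(R)}{p_{\theta_0}(R)}=\mathbb P_\theta(|Z|_\infty\ge\rho),\qquad\mathbb P_{\theta_0}\Big(\frac{p_\theta(R)}{p_{\theta_0}(R)}\ge N^{-b}\Big)\le N^b\sum_r\min\{p_\theta(r),p_{\theta_0}(r)\}.$$
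By the first identity and a union bound, the truncation changes the ratios by $O_P(N^{-b})$ uniformly on $\Theta_n$. With (B.7), this proves (a) on $\Theta_n\cap U$.

By the second relation and Proposition 3.3, the ratio is $O_P(N^{-b})$ uniformly on $\Theta_n\setminus U$. So is $\exp(h'\Delta_n-\frac12h'I_nh)$, because $|h|\ge\delta\sqrt N$ there. This proves (a) on $\Theta_n$.

Finally, by (B.2), the density of $N(0,\Sigma_\vartheta)$ is at most $e^{Nx}$ times that of $N(0,e^x\Sigma_\theta)$. Ranks are scale invariant, so $|\log p_\theta(r)-\log p_\vartheta(r)|\le NL^C|\theta-\vartheta|$ for all $r$. This extends (a) from the net to $\Theta$.

*Part E: proof of (b) and (c).* The likelihood ratio at $\hat\theta_n$ is at least one. Since $I_n\ge c\,\mathrm{Id}$, part (a) forces $\sqrt N(\hat\theta_n-\theta_0)=O_P(1)$. Comparison with the value at $h=I_n^{-1}\Delta_n$ then gives the expansion in (b).

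By (B.4) and Le Cam's third lemma, applied along subsequences on which $I_n$ converges, the limit in Definition 3.1 holds. The law of $\hat\theta_n$ does not depend on $F_n$.

For (c), take $b>k/2$. The term $O_P(N^{-b})$ then has a negligible integral over the range of $h$. With probability tending to one, the exponential term is at most $\exp(|h||\Delta_n|-c|h|^2+1)$. It therefore differs from $\exp(h'\Delta_n-\frac12h'I_nh)$ by $o_P(1)$ in $L^1(dh)$. Multiplying by the prior density and normalizing gives (c). ∎

## Appendix C: Proofs for Section 4

### C.1. Proof of Lemma 4.1

Write
$$\log\tilde f_\theta=-\beta\log q_0+\log\Big\{1+\sum_{j\ne0}(q_0/q_j)^\beta\Big\}.$$
On $\mathbb T$ we have $q_0\asymp(1/n+|\lambda|)^2$ and $q_0/q_j\le C|j|^{-2}$, while $2\beta\ge d+c$. So the sum and its $\theta$-derivatives of orders up to three are bounded. Each differentiation in $\lambda$ costs at most a factor $C/|\lambda|$. Subtracting $\int\log\tilde f_\theta$ gives (i) and (ii), with $\kappa_n=1/n$ and $\alpha=2\beta$. It also shows that $1/f_\theta$ is a symbol. By (i), $\|f_\theta\|_{1+\varepsilon}\le CN^{2\nu/d+\varepsilon}$, which gives admissibility and the claim about (iv).

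Let $\psi^\infty_\theta$ be obtained by deleting $\kappa^2/n^2$ from (4.1). By dominated convergence, $\psi\to\psi^\infty$ in $C^1(\Theta;L^2)$. This gives the convergence of $I_n$. As $\lambda\to0$,
$$\psi_\theta^\infty(\lambda)=c(\theta)-\beta\log(\lambda'\Omega\lambda)+o(1),$$
and this expansion may be differentiated in $\theta$. It determines $\beta$, and it determines $\Omega$ up to a scalar, which is fixed by $\det\Omega=1$.

In the same way, a vanishing directional derivative forces $\dot\beta=0$ and $\dot\Omega\propto\Omega$, hence $\dot\Omega=0$. So $\theta\mapsto\psi_\theta^\infty$ is injective, with injective derivative. By compactness it satisfies (iii), and by $C^1$ convergence so does $\psi$ for large $n$. ∎

### C.2. Proof of Lemma 4.4

Let $V$ be uniform on $(0,1)^N$. For positive integers $a_1<\dots<a_N$ and a rank vector $r$, let $\pi(a,r)$ be the law of $S((a_{r_t}+V_t)_t)$. Color the set $\{a_1,\dots,a_N\}$ by the family $(\pi(a,r))_r$, rounded to a fine finite grid. By Ramsey's theorem, there are integers $b_1<b_2<\cdots$ and laws $\pi(r)$ such that $\pi(a,r)$ is within $\eta/2$ of $\pi(r)$ whenever all the $a_i$ are among the $b_j$. The randomized rank statistic is a draw from $\pi(R)$.

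Let $F$ be uniform on $\bigcup_{j\le K}[b_j,b_j+1]$. If $U$ follows one of the two copulas, then $X_t=F^{-1}(U_t)$ equals $b_{\lceil KU_t\rceil}$ plus the fractional part of $KU_t$, almost surely.

Replace the copula density by its averages over cubes of side $1/K$. The total variation error tends to zero as $K\to\infty$. After this replacement, the fractional parts are uniform and independent of the integers $\lceil KU_t\rceil$. With probability tending to one these integers are distinct, and their ranks are those of $U$. It remains to take $K$ large. ∎

### C.3. Proof of Theorem 4.2

Restricting the spectral integral to a small ball shows that $\operatorname{sd}\{W(x)-W(y)\}\ge c|x-y|$ on the unit cube. We also use
$$\sum_{s\in\Lambda\setminus\{t\}}\frac n{|s-t|}\le CN\quad(d\ge2),\qquad\sum_{s\in\Lambda\setminus\{t\}}\frac n{|s-t|}\le CNL\quad(d=1). \tag{C.1}$$

*Part A: loss of information at the threshold.* Let $d\ge2$ and $\nu\in[d,d+1]$. Let $A=A(\dot\psi_\nu)$, and let $b=AZ$ be the gradient in $z$ of the score $\dot\ell$. Since $\Sigma^{-1}=B(1/f_\nu)$, Lemma 2.2 gives
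$$\mathbb E|b|^2=\operatorname{tr}\{B(\dot\psi_\nu)^2B(1/f_\nu)\}=N\int\dot\psi_\nu^2/f_\nu+o(N)\asymp N,\qquad\|A\|_F^2\le CN .$$
For the lower bound, note that $\int\dot\psi_\nu^2\ge c$, that $\dot\psi_\nu^2$ is uniformly integrable, and that $f_\nu$ is bounded away from the origin.

Let $\chi_t=\min\{1,\min_{s\ne t}|Z_s-Z_t|\}$. By (C.1), $\mathbb P(\chi_t\le\eta)\le C\eta Nn^{-\nu}\le1/12$ for a small fixed $\eta$. As $b_t$ is a centered normal variable, the Cauchy–Schwarz inequality gives $\mathbb E\chi_tb_t^2\ge\frac\eta2\mathbb Eb_t^2$.

Consider the locally Lipschitz vector field $u_t=\chi_tb_t$, and put $D=Z'\Sigma^{-1}u-\operatorname{div}u$. On a face $z_s=z_t$ of a rank cone, $u_s=u_t=0$. So the divergence theorem gives $\mathbb E[D\mid R]=0$. Gaussian integration by parts gives
$$\mathbb E[\dot\ell D]=\mathbb E[b'u]\ge cN,\qquad\mathbb ED^2=\mathbb E\|u\|^2+\mathbb E\operatorname{tr}(\nabla u)^2\le C(\mathbb E|b|^2+\|A\|_F^2)\le CN,$$
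where we used $|\nabla\chi_t|\le\sqrt2$.

Hence $\mathbb E\operatorname{var}(\dot\ell\mid R)\ge(\mathbb E\dot\ell D)^2/\mathbb ED^2\ge c_2N$. The Fisher information of the ranks is thus at most $N\{I(\nu)-c_2+o(1)\}$, uniformly on $[d,d+1]$.

*Part B: proof of (a).* Write $I=I(d)$ and let $h>0$. Integrating the derivative of $\sqrt{p_\nu}$ gives
$$\limsup_n\sum_r\Big(\sqrt{p_{d+h/\sqrt N}(r)}-\sqrt{p_d(r)}\Big)^2\le h^2(I-c_2)/4. \tag{C.2}$$
The same squared Hellinger distance between $N(0,1)$ and $N(h\sqrt I,1)$ is $2(1-e^{-h^2I/8})$. For small $h$, this exceeds the bound in (C.2). It still does after both laws are discretized by a suitable finite partition into intervals.

Suppose that $\tilde\nu_n$ were uniformly efficient. Apply Lemma 4.4, with $\eta=1/n$, to the discretized value of $\sqrt{NI_n}(\tilde\nu_n-d)$. We obtain randomized rank statistics whose laws converge to the two discretized normal laws. This contradicts (C.2), since randomization cannot increase Hellinger distance.

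*Part C: proof of (b).* Write $W_t=W(t/n)$, and let $\Gamma_0,\Gamma_1$ be the covariance matrices of $(W_t)$ under $\nu_0,\nu_n$. Since $q_0\ge\kappa^2/n^2$, the $\nu$-derivative of the log spectral density is bounded by $CL$. Thus
$$e^{-x}\Gamma_0\le\Gamma_1\le e^x\Gamma_0,\qquad x=CL|\nu_n-\nu_0|. \tag{C.3}$$

Let $m=\lceil n^{2d/(d+\nu_0)}\rceil=o(n)$, and let $G=\{\lceil jn/m\rceil:1\le j\le m\}^d$. Put $\tilde W_t=\mathbb E_{\nu_0}[W_t\mid W_G]$. To bound the prediction error, use tensor Lagrange interpolation of a fixed degree $p>\nu_0$ from the nearest points of $G$. Its weights are bounded, and its error on a wave of frequency $\omega$ is at most $C\min(1,|\omega|/m)^{p+1}$. Integrating against the spectral density gives
$$\mathbb E_{\nu_0}(W_t-\tilde W_t)^2\le Cm^{-2\nu_0}.$$
By (C.3), the same bound holds under $\nu_n$. So, with probability tending to one under both parameters,
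$$|W-\tilde W|_\infty\le\eta:=C\sqrt L\,m^{-\nu_0}. \tag{C.4}$$

Let $E$ be the set of $t\notin G$ such that $|\tilde W_t-\tilde W_s|\le2\eta$ for some $s\ne t$. It is a function of $W_G$. On the event (C.4), the ranks can be computed from $(W_G,W_E)$. Indeed, a pair of sites either is ordered as in $\tilde W$ or has both members in $G\cup E$.

Since $m^{-\nu_0}=o(1/n)$, we have $\operatorname{sd}(\tilde W_s-\tilde W_t)\ge c|s-t|/n$. By (C.1),
$$\mathbb E_{\nu_0}|E|\le C\eta N^2L\le Cm^dL^{3/2}.$$

We bound the Kullback–Leibler divergence between the two laws of $(W_G,W_E)$ by the chain rule. By (C.3), the marginal of $W_G$ contributes at most $Cx^2m^d$. The conditional covariances of $W_E$ also satisfy (C.3), and they contribute at most $Cx^2|E|$.

For the conditional means, standardize under $\nu_0$. Let $\xi_1$ be the standardized $W_G$, and let $\xi_2$ be the standardized residual at all other sites. Under $\nu_n$, the covariance of $(\xi_1,\xi_2)$ is within $Cx$ of the identity in operator norm. The conditional mean of $\xi_2$ therefore has length at most $Cx|\xi_1|$. Restriction to the coordinates in $E$ cannot increase the Mahalanobis distance, so the means contribute at most $Cx^2|\xi_1|^2$.

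Taking expectations under $\nu_0$, the divergence is at most
$$Cx^2m^dL^{3/2}\le C|\nu_n-\nu_0|^2N^{2d/(d+\nu_0)}L^{7/2}\le CL^{-1/2}.$$
By Pinsker's inequality and (C.4), the total variation distance between $p_{\nu_0}$ and $p_{\nu_n}$ tends to zero. Lemma 4.4, applied to the tests with $\eta=1/n$, completes the proof. ∎
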